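# On the size of the semidefinite bounds on the handicap of a $\mathcal P$-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** The handicap of a matrix governs the iteration bounds of interior point methods for the linear complementarity problem. De Klerk and E.-Nagy introduced semidefinite upper bounds $\kappa^{(1)}\ge\kappa^{(2)}\ge\cdots$ on the handicap, which converge to it for $\mathcal P$-matrices. A finite handicap is now known to be at most exponential in the bit size. We determine how large a finite value of $\kappa^{(t)}$ can be. For $L\ge(2t)^C$, where $C$ is an absolute constant, the worst case over integer matrices of bit size at most $L$ is $2^{2^{L^{\Theta(t)}}}$. The lower bound holds for $\mathcal P$-matrices of handicap at most one. Thus a finite bound may be doubly exponential at every fixed order, and triply exponential when the order is a small power of $L$. The construction also gives a lower bound of the same form on the coefficients of degree-$t$ sum-of-squares refutations of Boolean systems, for $t\ge14$.

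**Keywords** Handicap · $\mathcal P$-matrix · Sums of squares · Bit complexity · Pebble game

**Mathematics Subject Classification (2020)** 90C33 · 90C22 · 90C23 · 03F20

## 1 Introduction

The linear complementarity problem (LCP) with data $M\in\mathbb R^{n\times n}$ and $\bar q\in\mathbb R^n$ asks for an $x\ge0$ such that $Mx+\bar q\ge0$ and $x^T(Mx+\bar q)=0$. Since the work of Kojima et al. [16], interior point methods for this problem have been analysed in terms of the following parameter.

**Definition 1** Write $q_i(x)=x_i(Mx)_i$. The *handicap* $\hat\kappa(M)$ is the infimum of all $\kappa\ge0$ such that
$$x^TMx+4\kappa\sum_{i=1}^n\max\{q_i(x),0\}\ge0\qquad\text{for all }x\in\mathbb R^n .$$

The handicap is finite exactly for the sufficient matrices [21]. These include the $\mathcal P$-matrices, whose principal minors are all positive.

De Klerk and E.-Nagy [8] showed that the handicap can be exponentially large, and conjectured that a finite handicap is bounded by an exponential of a polynomial in the bit size $L(M)$. E.-Nagy and Végh [11] recently proved this, with the bound $2^{O(L(M))}$.

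The paper [8] also introduced a hierarchy of semidefinite programming (SDP) bounds $\kappa^{(t)}(M)\ge\hat\kappa(M)$. In the numerical examples given there, every finite bound agrees with the handicap up to solver accuracy. One may therefore hope that a finite $\kappa^{(t)}$ is always a reasonable estimate, or at least that it obeys an exponential bound as the handicap does.

We show that this is far from true. There are absolute constants $c,C>0$ such that, for all $t\ge1$ and $L\ge(2t)^C$, some integer $\mathcal P$-matrix $M$ with $L(M)\le L$ satisfies
$$\hat\kappa(M)\le1,\qquad 2^{2^{L^{ct}}}\le\kappa^{(t)}(M)<\infty .\tag{1}$$
This is optimal up to the value of $c$ (Theorem 6). The matrix depends on $t$, as it must, because the hierarchy converges for each fixed $\mathcal P$-matrix.

The closest earlier results concern general semidefinite and sum-of-squares (SOS) programs.

- Khachiyan's repeated squaring example is an SDP all of whose solutions are doubly exponential. Porkolab and Khachiyan [19] gave a corresponding general upper bound.
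- O'Donnell [17] found the same phenomenon for SOS certificates of degree two. Raghavendra and Weitz [20] and Hakoniemi [15] extended it to Boolean systems and to certificates of higher degree.
- Conditions under which SOS bounds are computable in polynomial time are studied in [13, 18]. The latter paper also has doubly exponential examples for copositive programs.

These lower bounds are at most doubly exponential in the number of variables, since each squaring uses a new variable. An SOS relaxation of order $t$, however, has room for $n^{\Theta(t)}$ squarings. We force a chain of length $n^{\Omega(t)}$ by running it through the positions of a pebble game. To our knowledge, coefficient lower bounds of the form (1) were not known even for general polynomial systems; see Corollary 1.

### 1.1 Outline of the paper

Section 2 recalls the hierarchy and the published results that we use. In Sect. 3 we associate a matrix with a system of products of linear forms. This gives an explicit doubly exponential example with small entries (Sect. 4). In Sect. 5 we construct polynomial systems that SOS can refute only with a very small margin. In Sect. 6 we turn them into $\mathcal P$-matrices and prove (1) and the matching upper bound.

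### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A matrix $M$, not necessarily symmetric, is PSD if $x^TMx\ge0$ for all $x$. The bit size $L(M)$ is the total binary length of all entries.

A function on a cube $\{\pm1\}^K$ is identified with its multilinear polynomial, and $\xi^{\mathcal S}=\prod_{i\in\mathcal S}\xi_i$.

We often use the Cauchy–Schwarz inequality in the following form. Suppose a linear functional is nonnegative on $gF^2$ for all $F$ in some linear space, and vanishes on $gF_0^2$ for an $F_0$ in that space. Then it vanishes on $gF_0F$ for every $F$ in the space.

## 2 A review of the hierarchy and related results

### 2.1 The semidefinite bounds

Let $\mathcal Q_t(M)$ be the cone of polynomials in $(x,\alpha)\in\mathbb R^{2n}$ of the form
$$s_0+\sum_{i=1}^n(\alpha_i-q_i(x))s_i+\sum_{i=1}^n\alpha_is_{n+i}+(\|M\|^2-\|\alpha\|^2)s_{2n+1}+(1-\|x\|^2)\tilde s.\tag{2}$$
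Here $s_0,\dots,s_{2n+1}$ are SOS and $\tilde s$ is arbitrary. The degree of $s_0$ is at most $2t$, and the other multipliers have degree at most $2t-2$. We call $\kappa\ge0$ *feasible at order $t$* if
$$x^TMx+4\kappa\sum_i\alpha_i\in\mathcal Q_t(M).\tag{3}$$
The bound $\kappa^{(t)}(M)$ of [8, (12)] is the infimum of the feasible values, and is $\infty$ if there are none.

**Theorem 1** ([8]) *One has $\kappa^{(t)}(M)\ge\kappa^{(t+1)}(M)\ge\hat\kappa(M)$, with convergence to $\hat\kappa(M)$ if $M$ is a $\mathcal P$-matrix. The bound $\kappa^{(1)}(M)$ is finite if and only if $DM$ is PSD for some positive diagonal $D$.*

### 2.2 Matrix classes

A matrix is *diagonally stable* if $DM+M^TD$ is positive definite for some positive diagonal $D$. We call $x$ *vector-valued* if its entries lie in a Euclidean space of arbitrary dimension, and then put $q_i(x)=\langle x_i,(Mx)_i\rangle$.

**Theorem 2** ([12], [2]) *The matrix $M$ is a $\mathcal P$-matrix if and only if no nonzero real $x$ has $q(x)\le0$. It is diagonally stable if and only if no nonzero vector-valued $x$ has $q(x)\le0$.*

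### 2.3 Grigoriev's functional

Let $K=2d+1$, $\xi\in\{\pm1\}^K$ and $Y=\sum_i\xi_i$. For real $y$, define a linear functional $E_y$ by
$$E_y\Big(\prod_{i\in\mathcal S}\frac{1+\xi_i}2\Big)=\prod_{j=0}^{|\mathcal S|-1}\frac{(K+y)/2-j}{K-j}.$$
Then $E_y(1)=1$, and $E_y(F)$ is a polynomial in $y$ of degree at most $\deg F$.

**Theorem 3** (Grigoriev [14]) *If $\deg F<K$, then $E_y(YF)=yE_y(F)$. If $\deg F\le d$ and $|y|\le1$, then $E_y(F^2)\ge0$.*

## 3 Matrices from products of linear forms

A *product system* consists of equations
$$a_j(u)\,b_j(u)=0\qquad(j=1,\dots,m),$$
where $a_j$ and $b_j$ are integer linear forms, given by the rows of matrices $A$ and $B$. For vector-valued $u$, the products are read as inner products. The *matrix of the system* is
$$M_0=\begin{pmatrix}A^TA+B^TB&-A^T&-B^T\\-A&I&I\\-B&-I&I\end{pmatrix}.\tag{4}$$
For $x=(u,v,w)$, put $f=v-Au$ and $\tilde f=w-Bu$. Then
$$M_0x=(-A^Tf-B^T\tilde f,\ f+w,\ \tilde f-v),\qquad\sum_iq_i(x)=\|f\|^2+\|\tilde f\|^2.\tag{5}$$
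In particular, $M_0$ is PSD, and
$$q(u,Au,Bu)=\big(0,\ (a_jb_j)_j,\ (-a_jb_j)_j\big).\tag{6}$$

**Lemma 1** *If the system has no nonzero real solution, then $M_0$ is a $\mathcal P$-matrix. If it has no nonzero vector-valued solution, then $M_0$ is diagonally stable.*

*Proof* If $q(x)\le0$, then (5) gives $f=\tilde f=0$, and (6) shows that $u$ is a solution. Now apply Theorem 2. □

Choose one variable $p$ of the system, with unit vector $e_p$, and an integer $H\ge1$. The *bordered matrix* is
$$M=\begin{pmatrix}M_0&0\\-e_p^T&H\end{pmatrix}.\tag{7}$$
It is a $\mathcal P$-matrix if and only if $M_0$ is. We index its last coordinate by $0$, so that
$$q_0=x_0(Hx_0-p)\ge-\frac{p^2}{4H},\qquad\text{with equality at }x_0=\frac p{2H}.\tag{8}$$
Let $\sigma(x)\ge0$ be defined by $\sigma(x)^2=\sum_i\max\{q_i(x),0\}$, with the sum taken over the coordinates of $M_0$.

**Lemma 2** *If $p^2\le16H\sigma(x)^2$ for all real $x$, then $\hat\kappa(M)\le1$. This condition holds if $M_0$ is a $\mathcal P$-matrix of order $n_0$ and $H\ge(1+\|M_0\|)^{2n_0}$.*

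*Proof* By (5) and (8), the quadratic form of $M$ is at least $-p^2/(4H)\ge-4\sigma^2$. This proves the first claim.

For the second claim we use a device from LCP error bounds [6]. For each $i$ there is a $\theta_i\in[0,1]$ with
$$\big(\theta_i(M_0x)_i+(1-\theta_i)x_i\big)^2\le\max\{q_i(x),0\}.$$
Indeed, if $q_i\le0$ the left side can be made zero, and otherwise we select the factor of smaller modulus.

Put $\Theta=\operatorname{diag}(\theta)$ and $G=\Theta M_0+I-\Theta$, so that $\|Gx\|\le\sigma(x)$. The determinant of $G$ is a convex combination of principal minors of $M_0$, which are positive integers. Hence $\det G\ge1$. Since $\|G\|\le1+\|M_0\|$, we get $\|x\|\le(1+\|M_0\|)^{n_0-1}\sigma(x)$. □

## 4 A doubly exponential example with small entries

We first construct a direct summand that removes the advantage of order $t$ over order one. Let $K=2t+1$, and let $W_t$ be the matrix of the product system
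$$(\xi_i-\xi_{i+1})(\xi_i+\xi_{i+1})=0\quad(1\le i<K),\qquad Y\cdot Y=0.$$
It is PSD, has order $6t+3$, and has entries of modulus at most $6$. As $K$ is odd, the only real solution is zero. Hence $W_t$ is a $\mathcal P$-matrix.

**Lemma 3** *Let $M\in\mathbb R^{n\times n}$. If $\kappa$ is feasible at order $t$ for $M\oplus W_t$, then $DM$ is PSD for a diagonal $D$ with diagonal entries in $[1,1+4\kappa]$.*

*Proof* Let $(x,\alpha)$ and $(x',\alpha')$ be the variables of the two summands, and let $A,B$ be the matrices that define $W_t$. On the cube $\{\pm1\}^K$ we have $\|(\xi,A\xi,B\xi)\|^2=5K-4+2Y^2$. For $\|x\|<1$ and $\|\alpha\|<1$, substitute
$$\alpha'=0,\qquad x'=\sqrt{\frac{1-\|x\|^2}{5K-4}}\;(\xi,A\xi,B\xi)$$
in the certificate (2), and apply $E_0$ with $d=t$.

As functions of $\xi$, both $1-\|x\|^2-\|x'\|^2$ and the products $x_i'(W_tx')_i$ are scalar multiples of $Y^2$. Their terms therefore vanish by Theorem 3. Dropping the nonnegative terms that come from $s_0$ and from the bound on $\|\alpha\|$, we obtain
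$$x^TMx+4\kappa\sum_i\alpha_i\ge\sum_i(\alpha_i-q_i(x))\lambda_i(x,\alpha)+\sum_i\alpha_i\mu_i(x,\alpha),$$
where $\lambda_i$ and $\mu_i$ are continuous and nonnegative.

Replace $(x,\alpha)$ by $(\eta x,\eta^2\alpha)$, divide by $\eta^2$, and let $\eta\to0$. The same inequality then holds for all $(x,\alpha)\in\mathbb R^{2n}$, with the constants $\lambda_i=\lambda_i(0,0)$ and $\mu_i=\mu_i(0,0)$. It is affine in $\alpha$, so $\lambda_i+\mu_i=4\kappa$. Setting $\alpha=0$ shows that $D=\operatorname{diag}(1+\lambda_i)$ has the required property. □

Next we adapt Khachiyan's example. Take variables $z_0,\dots,z_k,p_1,\dots,p_k$, write $p_0$ for the form $2z_0$, and consider the product system
$$\begin{gathered}(p_j-p_{j-1})(p_j+p_{j-1})=0,\quad z_{j-1}(z_j-p_j)=0,\quad(z_{j-1}-p_j)(z_{j-1}+z_j)=0\quad(1\le j\le k),\\ p_0\,p_1=0,\qquad z_k\,z_k=0.\end{gathered}\tag{9}$$
Let $M_k$ be its bordered matrix, with $p=p_1$ and $H=8$. Its order is $8k+6$.

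**Theorem 4** *For all $k,t\ge1$, the matrix $M=M_k\oplus W_t$ is a $\mathcal P$-matrix of order $8k+6t+9$ with integer entries of modulus at most $15$. It satisfies*
$$\hat\kappa(M)\le1,\qquad2^{2^{k+1}-7}\le\kappa^{(t)}(M)\le\kappa^{(1)}(M)<\infty .$$

*Proof* The largest diagonal entry of the PSD matrix $A^TA+B^TB$ for (9) is $15$, at $z_0$. This gives the bound on the entries.

*Finiteness.* A vector-valued solution of (9) satisfies $\|p_j\|=\|p_{j-1}\|$. Subtracting the second equation from the third gives $\|z_{j-1}\|^2=\langle p_j,z_j\rangle$. Thus $z_k=0$ forces $z_0=0$, and then all variables vanish. By Lemma 1, $M_0$ is a diagonally stable $\mathcal P$-matrix. Extend its scaling by a sufficiently small positive weight on the border row, and by the identity on $W_t$. By (8), the scaled matrix is PSD. Hence $\kappa^{(1)}(M)<\infty$.

*The handicap.* Consider one equation $ab=0$ and a real $x$. By (5), the two corresponding entries of $q(x)$ are
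$$ab+\big[a(f+\tilde f)+bf\big]+f(f+\tilde f),\qquad-ab+\big[b(\tilde f-f)-a\tilde f\big]+\tilde f(\tilde f-f).$$
Both are at most $\sigma^2$, and $f^2+\tilde f^2\le\sigma^2$. Each bracket has modulus at most $2\sigma\sqrt{a^2+b^2}$, and each last term is at least $-\sigma^2/4$. Therefore
$$|ab|\le2\sigma^2+2\sigma\sqrt{a^2+b^2}.$$
With $R=\sqrt{p_0^2+p_1^2}$, this yields
$$R^2/2\le|p_0p_1|+|p_1^2-p_0^2|\le4\sigma^2+5\sigma R.$$
So $R\le11\sigma$, and Lemma 2 gives $\hat\kappa(M_k)\le1$. Adding a PSD summand preserves this bound.

*The lower bound.* Let $p_0,p_1,\dots$ alternate between two orthonormal vectors, and put $z_j=2^{-2^j}p_j$. All equations in (9) hold except the last, whose left side is $\delta=2^{-2^{k+1}}$. Extend this assignment $u$ to $x=(u,Au,Bu,p_1/16)$. By (6) and (8), the nonzero entries of $q(x)$ are $\delta$, $-\delta$ and $-1/32$.

Let $\kappa$ be feasible at order $t$, and take $D$ from Lemma 3. Then $0\le\sum_iD_{ii}q_i(x)\le4\kappa\delta-1/32$, which is the stated bound. □

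**Remark 1** It is noted in [8, Sect. 6] that interior point methods approximate $\kappa^{(t)}$ in polynomial time for fixed $t$. In the Turing model this requires a further assumption, such as a bound on the size of a solution. By Theorem 4, the integer part of $\kappa^{(t)}$ can have $2^{\Omega(n)}$ binary digits.

## 5 Polynomial systems that are barely refutable

In this section and in Sects. 6.1–6.2 we fix integers $t\ge14$ and $\omega\ge98t$, and put
$$k=\lfloor t/2\rfloor,\qquad r=k-5\ge2,\qquad d=14t,\qquad\Delta=7d\le\omega,\qquad\Xi=2^{2^{\omega^{r-1}}}.$$

### 5.1 A pebble game

A *position* on a directed acyclic graph is a set $\mathcal U$ of at most $\Delta$ pebbled vertices. A move either removes a pebble, or places one on an empty vertex whose predecessors are all pebbled.

We use a simplified version of the graphs of Carlson and Savage [5]. Pebbling trade-offs have been applied to Nullstellensatz certificates in [10].

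Let $\ell=\omega(\Delta+1)+\Delta$. Layer $0$ consists of $\ell$ vertices without predecessors, which are its *outputs*. For $1\le i\le r$, layer $i$ consists of $\ell$ disjoint directed paths with $\ell$ vertices each, and its outputs are the ends of these paths. The $j$th vertex of each path has the $j$th output of layer $i-1$ as an additional predecessor.

Fix an output $o$ of layer $r$. Let $T(\mathcal U)$ be the least number of placements needed to reach a position containing $o$ from $\mathcal U$.

**Lemma 4** *The position $\{o\}$ can be reached from $\emptyset$ through positions of size at most $r+2$. Moreover, $T(\emptyset)\ge\omega^r$.*

*Proof* By induction, $i+2$ pebbles suffice for an output of layer $i$. Keep one pebble on the path, pebble the next output of layer $i-1$, advance along the path, and remove the other pebbles.

For the lower bound, call a stretch of consecutive moves *$i$-rich* if it places pebbles on $\Delta+1$ distinct outputs of layer $i$.

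Suppose that a stretch pebbles the end of a path of layer $i\ge1$, and that this path is empty when the stretch begins. Then every output of layer $i-1$ carries a pebble at some time in the stretch. At least $\ell-\Delta=\omega(\Delta+1)$ of these outputs receive it during the stretch. So the stretch contains $\omega$ disjoint $(i-1)$-rich stretches.

Every $i$-rich stretch with $i\ge1$ has such a path, because at most $\Delta$ paths are occupied initially. By induction, an $i$-rich stretch contains at least $\omega^i$ placements. Finally, apply the previous paragraph to the whole play and the path ending at $o$. □

### 5.2 A system of inequalities

For each *colour* $j\in\{1,\dots,\Delta\}$, introduce a variable $h_j$ and a variable $y_{j,v}$ for each vertex $v$. Denote all these variables together by $y=(y_1,\dots,y_\nu)$, and write $y_{j,\mathcal U}=\prod_{v\in\mathcal U}y_{j,v}$. Put
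$$\beta=2(\nu+1)^\Delta,\qquad\Gamma=4\Delta\beta^{6\Delta},\qquad\Gamma'=\Delta^2\Gamma .$$
Let $g_1,g_2,\dots$ be the polynomials
$$\Gamma\sum_jh_j^2-1\qquad\text{and}\qquad y_{j,\operatorname{pred}(v)}^2\,\big(\Gamma h_jy_{j,v}^2-h_j^2\big)\quad\text{for all }j,v,\tag{10}$$
and let $z=\sum_jh_j^2y_{j,o}^2$. All these polynomials have degree at most $7$. We first show that the system $g_i\ge0$, $z=0$ is contradictory in low degree.

**Lemma 5** *Let $\Lambda$ be a linear functional on the polynomials of degree at most $2k$. Assume that $\Lambda(F^2)\ge0$ for $\deg F\le k$, that $\Lambda(g_iF^2)\ge0$ for all $i$ and $\deg F\le r+1$, and that $\Lambda(z)=0$. Then $\Lambda(1)=0$.*

*Proof* Fix a colour and omit its index. We prove $\Lambda(h^2y_{\mathcal U}^2)=0$ for each position $\mathcal U$ of the play in Lemma 4, going backwards. For $\mathcal U=\{o\}$ this follows from $\Lambda(z)=0$.

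Let $\mathcal U'$ be the position after $\mathcal U$. If $\mathcal U'=\mathcal U\setminus\{v\}$, then Cauchy–Schwarz gives
$$\Lambda(h^2y_{\mathcal U}^2)=\Lambda(hy_{\mathcal U'}\cdot hy_{\mathcal U'}y_v^2)=0.$$
If $\mathcal U'=\mathcal U\cup\{v\}$, multiply the inequality for $v$ by $y_{\mathcal U\setminus\operatorname{pred}(v)}^2$. This gives
$$0\le\Lambda(h^2y_{\mathcal U}^2)\le\Gamma\,\Lambda(hy_{\mathcal U'}\cdot y_{\mathcal U'})=0.$$
The degree restrictions are met because the positions have size at most $r+2$.

At $\mathcal U=\emptyset$ we obtain $\Lambda(h_j^2)=0$ for every $j$. The first polynomial in (10) now gives $\Lambda(1)\le0$. □

In a quantitative version of this proof, every placement costs a square root. The next lemma shows that a loss of this kind is unavoidable, even in degree $\Delta$. Its proof builds moments from a midpoint-concave function by diagonal dominance, an idea from the tropical study of spectrahedra and pseudo-moments [1, 4].

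Call the polynomials $g_i$, $\Gamma'-g_i$ and $1-y_i^2$ *generators*.

**Lemma 6** *There is a linear functional $\Lambda$ on the polynomials of degree at most $\Delta$ such that $\Lambda(1)=1$, $\Lambda(z^2)\le\Xi^{-3}$, and*
$$\Lambda(G_1\cdots G_lF^2)\ge0$$
*whenever $G_1,\dots,G_l$ are generators, $l\ge0$, and $7l+2\deg F\le\Delta$.*

*Proof* Put $\theta=1-1/\Delta$ and $\varphi(\mathcal U)=\theta^{T(\mathcal U)-T(\emptyset)}$. Then $\varphi(\emptyset)=1$. Also, $\varphi$ is nondecreasing under inclusion, since removals are free.

For a monomial $y^a$ of degree at most $\Delta$, let $m_j(a)$ be the exponent of $h_j$. Let $\mathcal U_j(a)$ be the set of $v$ for which $y_{j,v}$ occurs. Define
$$\pi(a)=\sum_jm_j(a)\,\varphi(\mathcal U_j(a)),\qquad\gamma(a)=\beta^{\sum_ia_i(a_i-3\Delta)},\qquad\Lambda(y^a)=2^{-\pi(a)}\gamma(a).$$
Clearly $\Lambda(1)=1$. Within degree $\Delta$, raising one exponent by one does not decrease $\pi$, and it multiplies $\gamma$ by a factor in $[\beta^{-3\Delta},\beta^{-\Delta}]$.

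*Step 1: the value at $z^2$.* Each of the $\Delta^2$ terms of $z^2$ has $\gamma\le1$. By Lemma 4, it also has
$$\pi=4\theta^{-T(\emptyset)}\ge4\cdot2^{\omega^r/\Delta}\ge4\cdot2^{\omega^{r-1}}.$$
Hence $\Lambda(z^2)\le\Delta^2\Xi^{-4}\le\Xi^{-3}$.

*Step 2: diagonal dominance.* Let $e,a,b$ be exponent vectors. The support of $e+a+b$ contains those of $e+2a$ and $e+2b$. Since $m_j$ is linear and $\varphi$ is monotone,
$$\pi(e+a+b)\ge\tfrac12\big(\pi(e+2a)+\pi(e+2b)\big).$$
Together with the definition of $\gamma$, this gives
$$0<\Lambda(y^{e+a+b})\le\beta^{-\|a-b\|^2}\sqrt{\Lambda(y^{e+2a})\Lambda(y^{e+2b})}.$$
There are at most $\beta/2$ monomials of degree at most $\Delta$. So, after scaling to unit diagonal, the matrix $(\Lambda(y^{e+a+b}))_{a,b}$ has its eigenvalues in $[1/2,3/2]$. For $F=\sum_aF_ay^a$ with $\deg(y^eF^2)\le\Delta$, this means
$$\tfrac12\sum_aF_a^2\Lambda(y^{e+2a})\le\Lambda(y^eF^2)\le\tfrac32\sum_aF_a^2\Lambda(y^{e+2a}).\tag{11}$$

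*Step 3: single generators.* We write each generator as $G^+-G^-$, where $G^\pm$ have nonnegative coefficients and degree at most $7$, in such a way that
$$\Lambda(G^-y^e)\le\Delta^{-1}\Lambda(G^+y^e)\qquad\text{whenever }\deg y^e\le\Delta-7.\tag{12}$$
For $g_i$ and $1-y_i^2$ we use the positive and negative parts.

- Let $G=\Gamma\sum_jh_j^2-1$. Some colour $j$ does not occur in $y^e$. Multiplication by this $h_j^2$ raises $\pi$ by exactly $2\varphi(\emptyset)=2$. Hence $\Gamma\Lambda(h_j^2y^e)\ge\frac14\Gamma\beta^{-6\Delta}\Lambda(y^e)=\Delta\Lambda(y^e)$.

- Let $G$ be the polynomial in (10) for $(j,v)$. Write $G^-y^e=y^a$ and $G^+y^e=\Gamma y^{a'}$, and put $m=m_j(a)$ and $\mathcal U=\mathcal U_j(a)$. Then $m_j(a')=m-1$ and $\mathcal U_j(a')=\mathcal U\cup\{v\}$. The set $\mathcal U$ contains the predecessors of $v$, and $|\mathcal U\cup\{v\}|\le\Delta$. Thus $T(\mathcal U)\le T(\mathcal U\cup\{v\})+1$. As $m\le\Delta$, we get
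$$(m-1)\,\varphi(\mathcal U\cup\{v\})\le(m-1)\,\theta^{-1}\varphi(\mathcal U)\le m\,\varphi(\mathcal U).$$
So $\pi(a')\le\pi(a)$. Since also $\gamma(a')\ge\beta^{-6\Delta}\gamma(a)$, (12) follows.

- Let $G=1-y_i^2$. Then $\Lambda(y_i^2y^e)\le\beta^{-2\Delta}\Lambda(y^e)$, which suffices.

- Let $G=\Gamma'-g_i$, and take $G^+=\Gamma'+g_i^-$ and $G^-=g_i^+$. The coefficients of $g_i^+$ sum to at most $\Delta\Gamma$. Hence $\Lambda(G^-y^e)\le\Delta\Gamma\Lambda(y^e)=\Delta^{-1}\Gamma'\Lambda(y^e)$.

*Step 4: products.* Expand $\prod_{i=1}^l(G_i^+-G_i^-)$. Apply the lower bound in (11) to $\prod_iG_i^+$, and the upper bound to every other product. In those other products, use (12) to replace the factors $G_i^-$ by $G_i^+$ one at a time. This gives
$$\Lambda(G_1\cdots G_lF^2)\ge\Big[\tfrac12-\tfrac32\big((1+\Delta^{-1})^l-1\big)\Big]\sum_aF_a^2\,\Lambda(G_1^+\cdots G_l^+y^{2a}).$$
The bracket is positive, because $l\le\Delta/7$ and $\exp(1/7)<4/3$. □

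### 5.3 Passing to sign variables

We now replace each real variable by a sum of $K=2d+1$ signs. Knapsack constraints were used for a similar purpose in [15, 20]. Here we must compose Grigoriev's functional with $\Lambda$, which need not come from a measure. So we need an algebraic form of its positivity, with a degree bound independent of the number of variables.

Take one block of $K$ signs for each coordinate $y_i$ of a vector $y$. Let $E_y$ be the tensor product of the functionals $E_{y_i}$.

**Lemma 7** *If $F(\xi)$ has degree at most $d$, then $E_y(F^2)$ is a sum of polynomials of the form $\prod_{i\in\mathcal J}(1-y_i^2)\,P(y)^2$ with $|\mathcal J|+\deg P\le d$.*

*Proof* First consider one block. Put $y=(1-\tau^2)/(1+\tau^2)$ and $y'=2\tau/(1+\tau^2)$. The matrix with entries
$$(1+\tau^2)^{|\mathcal S|+|\mathcal T|}E_y(\xi^{\mathcal S}\xi^{\mathcal T})\qquad(|\mathcal S|,|\mathcal T|\le d)$$
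is polynomial in $\tau$, and by Theorem 3 it is PSD for every real $\tau$. Every symmetric univariate polynomial matrix with this property equals $U^TU$ for a real polynomial matrix $U$ [7]. Comparing diagonal entries shows that column $\mathcal S$ of $U$ has degree at most $2|\mathcal S|$.

The quotients of $1$, $\tau$ and $\tau^2$ by $1+\tau^2$ are affine in $(y,y')$. Dividing column $\mathcal S$ by $(1+\tau^2)^{|\mathcal S|}$ therefore gives a polynomial vector $V_{\mathcal S}(y,y')$ of degree at most $|\mathcal S|$. On the unit circle we have $E_y(\xi^{\mathcal S}\xi^{\mathcal T})=V_{\mathcal S}^TV_{\mathcal T}$.

For several blocks, write $F=\sum_{\mathcal S}F_{\mathcal S}\xi^{\mathcal S}$, and let $\mathcal S_i$ be the part of $\mathcal S$ in block $i$. On the product of the circles,
$$E_y(F^2)=\Big\|\sum_{\mathcal S}F_{\mathcal S}\bigotimes_iV_{\mathcal S_i}(y_i,y_i')\Big\|^2 .$$
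Each entry of this vector has total degree at most $d$. Using $y_i'^2=1-y_i^2$, write the entry as $\sum_{\mathcal J}(y')^{\mathcal J}P_{\mathcal J}(y)$ with $|\mathcal J|+\deg P_{\mathcal J}\le d$. Averaging over the signs of the $y_i'$ removes the mixed terms and proves the lemma. □

Introduce a slack variable $s_i$ for each $g_i$, and take a block of signs for every coordinate of $(y,s)$. Let $Y(\xi)$ and $S(\xi)$ be the corresponding vectors of block sums. On the cube, define
$$R_i=g_i(Y)-\Gamma'S_i^2,\qquad Z=z(Y).\tag{13}$$
These are integer multilinear polynomials of degree at most $7$. The number of signs, the number of polynomials and the bit sizes of the coefficients are all $\omega^{O(1)}$, with an absolute constant in the exponent.

**Theorem 5** *The polynomials (13) have the following properties.*

1. *Let $E$ be a linear functional on the functions of degree at most $2k$. If $E(F^2)\ge0$ for $\deg F\le k$, if $E(R_iF)=0$ for all $i$ and $\deg F\le2k-7$, and if $E(Z)=0$, then $E(1)=0$.*
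2. *There is a linear functional $E$ on the functions of degree at most $28t$ such that $E(1)=1$ and $E(Z^2)\le\Xi^{-3}$, with $E(F^2)\ge0$ for $\deg F\le14t$, and $E(R_iF)=0$ for all $i$ and $\deg F\le28t-7$.*

*Proof* For part 1, put $\Lambda(F)=E(F(Y))$. If $\deg F\le r+1$, then $2\deg F\le2k-7$, so $\Lambda(g_iF^2)=\Gamma'E(S_i^2F(Y)^2)\ge0$. Thus Lemma 5 applies.

For part 2, define an $\mathbb R[y]$-linear map $\Psi:\mathbb R[y,s]\to\mathbb R[y]$ as follows. It sends $s^{2a}$ to $\prod_i(g_i/\Gamma')^{a_i}$, and it sends monomials in $s$ with an odd exponent to zero. It annihilates all multiples of $g_i-\Gamma's_i^2$, and it multiplies degrees by at most $7/2$. With $\Lambda$ from Lemma 6, put
$$E=\Lambda\circ\Psi\circ E_{(y,s)} .$$
The first assertion of Theorem 3 gives $E(R_iF)=0$ in the stated range, and $E(Z^2)=\Lambda(z^2)$. Clearly $E(1)=1$.

Now let $\deg F\le d$, and apply Lemma 7 to $E_{(y,s)}(F^2)$. Write each polynomial $P$ that occurs as $\sum_{\mathcal T}s^{\mathcal T}P_{\mathcal T}$, with $P_{\mathcal T}$ even in every $s_i$. Then
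$$\Psi(P^2)=\sum_{\mathcal T}\prod_{i\in\mathcal T}(g_i/\Gamma')\,\Psi(P_{\mathcal T})^2 .$$
Under $\Psi$, a factor $1-s_i^2$ becomes $(\Gamma'-g_i)/\Gamma'$, and a factor $1-y_i^2$ is unchanged. Hence $\Psi(E_{(y,s)}(F^2))$ is a nonnegative combination of terms $G_1\cdots G_l\tilde P^2$, with generators $G_i$ and $7l+2\deg\tilde P\le7d=\Delta$. Lemma 6 gives $E(F^2)\ge0$. □

## 6 How large can a finite $\kappa^{(t)}$ be?

Introduce a variable $u_{\mathcal S}$ for each set $\mathcal S$ of at most seven signs, and put $p=u_\emptyset$. For a multilinear $R$ of degree at most $7$, let $R^\flat$ be the linear form obtained by replacing each $\xi^{\mathcal S}$ by $u_{\mathcal S}$. Consider the product system
$$(u_{\mathcal S}-p)(u_{\mathcal S}+p)=0,\tag{14}$$
$$(u_{\mathcal S\setminus\{i\}}+u_{\{i\}}-u_{\mathcal S}-p)(u_{\mathcal S\setminus\{i\}}+u_{\{i\}}+u_{\mathcal S}+p)=0\qquad(i\in\mathcal S),\tag{15}$$
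$$p\cdot R_i^\flat=0,\tag{16}$$
$$Z^\flat\cdot Z^\flat=0.\tag{17}$$
The substitution $u_{\mathcal S}=\xi^{\mathcal S}$ satisfies (14) and (15) on the cube. Conversely, $pu_{\mathcal S}-u_{\mathcal S\setminus\{i\}}u_{\{i\}}$ is a linear combination of their left sides.

Let $M$ be the bordered matrix (7) of this system. For the moment, $H\ge1$ is arbitrary.

### 6.1 The relaxation is feasible

**Lemma 8** *The matrix $M$ is a $\mathcal P$-matrix, and $\kappa^{(t)}(M)<\infty$.*

*Proof* We claim that no linear functional $\Phi$ on the polynomials of degree at most $2t$ satisfies
$$\Phi\ge0\text{ on }\mathcal Q_t(M),\qquad\Phi(1)=1,\qquad\Phi\Big(\sum_i\alpha_i\Big)=0.\tag{18}$$

Suppose that $\Phi$ does. Then $\Phi(\alpha_i)=0$ and $\Phi(q_i)\le0$ for all $i$. By (5), $\Phi(f_j^2)=\Phi(\tilde f_j^2)=0$, and $\Phi(q_i)=0$ for the coordinates of $M_0$. For these coordinates, Cauchy–Schwarz with the weights $\alpha_i$ and $\alpha_i-q_i$ gives $\Phi(q_iF)=0$ for $\deg F\le t-1$. Likewise, $\Phi(f_jF)=\Phi(\tilde f_jF)=0$ for $\deg F\le t$.

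The entry of $q$ at $v_j$ is $(a_j+f_j)(b_j+f_j+\tilde f_j)$. Therefore
$$\Phi(a_jb_jF)=0\qquad(\deg F\le t-1)\tag{19}$$
for every equation of (14)–(17).

For a polynomial $F$ of degree at most $2k$ in the variables $u_{\mathcal S}$, $\mathcal S\ne\emptyset$, put $E(F)=\Phi(p^{2k}F(u/p))$. This functional is nonnegative on squares. By (19), it annihilates the left sides of (14)–(17) at $p=1$, multiplied by polynomials of degree at most $2k-2$. Write $\xi_i=u_{\{i\}}$. Then:

- by (14), $E$ induces a functional on the functions of degree at most $2k$ on the cube;
- by (14), (15) and telescoping, $E((u_{\mathcal S}-\xi^{\mathcal S})F)=0$ for $\deg F\le2k-7$;
- by (16), it follows that $E(R_iF)=0$ for $\deg F\le2k-7$;
- by (17) and Cauchy–Schwarz, $E(Z)=E(Z^\flat)=0$.

Part 1 of Theorem 5 now gives $\Phi(p^{2k})=0$. The inequalities $\Phi(p^{2j})^2\le\Phi(p^{2j-2})\Phi(p^{2j+2})$ then give $\Phi(p^2)=0$. By (14), $\Phi(\|u\|^2)=0$, and hence $\Phi(\|v\|^2)=\Phi(\|w\|^2)=0$. Finally, $\Phi(q_0)\le0$ gives $H\Phi(x_0^2)\le\Phi(x_0p)=0$. So $\Phi(\|x\|^2)=0$. But $\pm(1-\|x\|^2)\in\mathcal Q_t(M)$ forces $\Phi(\|x\|^2)=1$. This proves the claim.

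If a unit vector $x$ had $q(x)\le0$, then evaluation at $(x,0)$ would satisfy (18). Hence $M$ is a $\mathcal P$-matrix.

Next, $1$ is an interior point of $\mathcal Q_t(M)$ in the space of polynomials of degree at most $2t$. Indeed, induction on $j$ shows that $(1+\|M\|^2)^j-m^2\in\mathcal Q_t(M)$ for each monomial $m$ of degree $j\le t$. Adding the squares $(m\pm m')^2$ shows that every monomial of degree at most $2t$, with either sign, lies in the cone after a constant is added.

The polynomial $\sum_i\alpha_i$ belongs to the cone. If it were a boundary point, a supporting functional at that point would be positive at $1$, and could be normalized to satisfy (18). So it is an interior point, and (3) holds for all sufficiently large $\kappa$. □

By Lemma 8, $M_0$ is a $\mathcal P$-matrix. We now fix $H=(1+\sum_{i,j}|(M_0)_{ij}|)^{2n_0}$. Then $\hat\kappa(M)\le1$ by Lemma 2, and $L(M)=\omega^{O(1)}$.

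### 6.2 Every feasible value is large

**Lemma 9** *One has $\kappa^{(t)}(M)\ge\Xi^3\,2^{-\omega^{O(1)}}$, with an absolute constant in the exponent.*

*Proof* Let $\kappa$ be feasible. Put
$$x(u)=\big(u,Au,Bu,p/(2H)\big),\qquad Q(u)=\|x(u)\|^2 .$$
Let $\alpha(u)$ have the entry $(Z^\flat)^2$ at the $v$-coordinate of equation (17), and zeros elsewhere. By (6) and (8), each of $\alpha_i(u)$ and $\alpha_i(u)-q_i(x(u))$ is either the square of a linear form or, up to sign, a left side of (14)–(16). Moreover, $\|M\|^2Q^2-\|\alpha(u)\|^2$ is SOS, because $\|M\|\ge1$ and $Q-(Z^\flat)^2$ is SOS.

We homogenize the certificate, in the manner of [9]. For a polynomial $F$ of degree at most $j$,
$$Q^jF\big(\pm x(u)/\sqrt Q,\ \alpha(u)/Q\big)=F_0(u)\pm\sqrt Q\,F_1(u),$$
where $F_0$ and $F_1$ are forms of degrees $2j$ and $2j-1$. The average of the two squares is the SOS form $F_0^2+QF_1^2$.

Make this substitution in the certificate for (3), average over the sign, and multiply by $Q^{2t}$. The term with $\tilde s$ vanishes, and we obtain
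$$Q^{2t-1}\Big(4\kappa(Z^\flat)^2-\frac{p^2}{4H}\Big)=P_0+\sum_jP_j\,a_jb_j.\tag{20}$$
Here $P_0$ is an SOS form of degree $4t$, the other $P_j$ have degree $4t-2$, and the sum runs over (14)–(16) only.

Substitute $u_{\mathcal S}=\xi^{\mathcal S}$, which multiplies degrees by at most $7$. Apply the functional $E$ from part 2 of Theorem 5. The right side of (20) has a nonnegative value, so
$$E(Q^{2t-1})\le16\kappa H\,E(Q^{2t-1}Z^2).$$

Let $\lambda$ be the largest eigenvalue of the form $Q$, and let $\rho$ be $\lambda$ times the number of variables $u_{\mathcal S}$. The forms $Q-p^2$ and $\lambda\|u\|^2-Q$ are SOS. On the cube they equal $Q-1$ and $\rho-Q$. Hence, for $0\le j\le2t-2$,
$$E(Q^{j+1})\ge E(Q^j),\qquad E(Q^{j+1}Z^2)\le\rho\,E(Q^jZ^2).$$
It follows that $1\le16\kappa H\rho^{2t-1}\Xi^{-3}$. Since $\log_2(16H\rho^{2t-1})=\omega^{O(1)}$, the lemma is proved. □

### 6.3 The worst case

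We can now combine the two constructions with a general upper bound.

**Theorem 6** *There are absolute constants $c,C>0$ such that the following hold for all integers $t\ge1$ and $L\ge(2t)^C$.*

1. *There is an integer $\mathcal P$-matrix $M$ with $L(M)\le L$, $\hat\kappa(M)\le1$ and $2^{2^{L^{ct}}}\le\kappa^{(t)}(M)<\infty$.*
2. *Every integer matrix $M$ with $L(M)\le L$ and $\kappa^{(t)}(M)<\infty$ satisfies $\kappa^{(t)}(M)\le2^{2^{L^{Ct}}}$.*

*Proof* *Part 1 for $t\ge14$.* Choose an absolute constant $C_0$ such that $\omega^{C_0}$ bounds both $L(M)$ and the exponent $\omega^{O(1)}$ in Lemma 9. Put $\omega=\lfloor L^{1/C_0}\rfloor$. If $C$ is large enough, then
$$\omega\ge98t,\qquad\omega\ge L^{1/(2C_0)},\qquad\omega^{C_0}\le2^\omega .$$
By Sect. 6.1, the matrix $M$ is a $\mathcal P$-matrix with handicap at most one and finite $\kappa^{(t)}$. Lemma 9 gives $\kappa^{(t)}(M)\ge\Xi$. As $r-1=\lfloor t/2\rfloor-6\ge t/15$, we have
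$$\log_2\log_2\Xi=\omega^{r-1}\ge L^{t/(30C_0)} .$$

*Part 1 for $t\le13$.* Use Theorem 4 with $k=\lceil L^{1/3}\rceil$. The bit size is $O(k^2)$, which is at most $L$ when $C$ is large. Moreover, $\log_2\log_2\kappa^{(t)}\ge k\ge L^{t/39}$.

*Part 2.* We use the following bound (see [3]). If an integer polynomial of degree at most $6$ in $N$ variables, with coefficients of bit size at most $\tau$, has a real zero, then it has one of norm at most $2^{\tau2^{O(N)}}$.

Write each SOS multiplier in (2) as a sum of $(2n+1)^t$ squares with unknown coefficients. Treat the coefficients of $\tilde s$ as unknowns, and write $\kappa$ as the square of an unknown. Replace $\|M\|^2$ by an unknown $\mu$, which is determined by
$$\mu I-M^TM=UU^T,\qquad M^TMv=\mu v,\qquad\|v\|^2=1,$$
with $U$ and $v$ unknown. Comparing coefficients turns (3) into $(2n+1)^{O(t)}$ integer equations of degree at most $3$ in $(2n+1)^{O(t)}$ unknowns. Apply the quoted bound to the sum of their squares. If $\kappa^{(t)}$ is finite, some feasible $\kappa$ is at most $2^{L\cdot2^{(2n+1)^{O(t)}}}$. As $n\le L$, the claim follows. □

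Taking $t=\lfloor L^{1/C}/2\rfloor$ gives $\mathcal P$-matrices of handicap at most one for which $\kappa^{(t)}$ is finite and at least $2^{2^{2^{L^{\Omega(1)}}}}$. We have not optimized $c$ and $C$, and Theorem 6 makes no claim about larger orders.

Finally, Theorem 5 has a consequence that does not involve the handicap. A *refutation* of equations $R_i=0$ on a cube is an identity of functions $-1=P_0+\sum_iF_iR_i$, where $P_0$ is SOS. It has degree at most $\delta$ if the functions squared in $P_0$ have degree at most $\delta/2$ and $\deg F_i+\deg R_i\le\delta$ for all $i$.

**Corollary 1** *There are absolute constants $c,C>0$ with the following property. For $t\ge14$ and $L\ge(2t)^C$, there is a system of integer equations of degree at most $7$ in $\pm1$ variables, of bit size at most $L$, that has a refutation of degree at most $t$. In every refutation of degree at most $14t$, the moduli of the coefficients of some multiplier sum to at least $2^{2^{L^{ct}}}$.*

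*Proof* Take the system $R_i=0$, $Z=0$ from (13). Choose $\omega$ as in the proof of Theorem 6, with $C_0$ large enough to bound the bit size of this system as well.

Consider the cone generated by the squares of functions of degree at most $k$, the functions $R_iF$ with $\deg F\le2k-7$, and $\pm Z$. Since $1\pm\xi^{\mathcal S}\xi^{\mathcal T}=\frac12(\xi^{\mathcal S}\pm\xi^{\mathcal T})^2$, the constant $1$ is an interior point of this cone among the functions of degree at most $2k$. If the cone did not contain $-1$, a supporting functional would contradict part 1 of Theorem 5. So there is a refutation of degree at most $2k\le t$.

Now let $F$ be the multiplier of $Z$ in a refutation of degree at most $14t$. Apply the functional $E$ from part 2 of Theorem 5. This gives
$$1\le|E(FZ)|\le E(F^2)^{1/2}\,\Xi^{-3/2}.$$
Every monomial has $E((\xi^{\mathcal S})^2)=1$, so the triangle inequality bounds $E(F^2)^{1/2}$ by $\sum_{\mathcal S}|F_{\mathcal S}|$. This sum is therefore at least $\Xi$. □
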